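# Learning loopy graphical models from few observed nodes: lower bounds and the exact sample exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the graph of an Ising model on $m$ nodes when only a random set of about $m^\beta$ nodes is observed. Anandkumar and Valluvan showed that $\Omega(m^{1-\beta}\log m)$ samples are necessary for recovery in edit distance. For zero-field models in the regime of correlation decay, we raise the exponent $1-\beta$ to $2k\gamma(1-\beta)$. Here $k$ is the least even integer with $k\ge1/\beta$, and $\gamma>1$ measures the rate of correlation decay. We also prove that this exponent is attained on random regular graphs whenever $1/\beta$ is not an even integer. The optimal exponent therefore jumps at $\beta=\frac12,\frac14,\frac16,\dots$ and diverges as $\beta\to0$. Below it, no estimator does appreciably better than a guess that ignores the data. Above it, almost every edge can be recovered.

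## 1. Introduction

In many graphical models the hidden variables far outnumber the observed ones. Each observed variable must then carry information about many hidden edges, and more samples are needed as the observed fraction shrinks.

Anandkumar and Valluvan [4] studied this trade-off for locally tree-like graphs in the regime of correlation decay. Suppose that $p=\rho m$ of the $m$ nodes are observed. Their Theorem 3 shows that $\Omega(\rho^{-1}\log p)$ samples are needed to recover the graph in edit distance. For homogeneous Ising models on regular graphs under uniform sampling, they compare this with a stated sufficient sample size of order $\rho^{-2}(\log p)^3$.

Their lower bound counts the bits in the data, so it never exceeds order $m\log m$, however few nodes are observed. How far can it be raised? Does the cost grow smoothly as nodes are hidden? What happens when $p<\sqrt m$, so that there are fewer observed pairs than hidden edges? This paper settles these questions at the level of exponents.

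### 1.1. Our approach and contributions

Consider a random $\Delta$-regular graph with edge potentials $\theta$ and zero node potentials, where $\tanh\theta=(\Delta-1)^{-\gamma}$ and $\gamma>1$. Let $p=m^\beta$, where $1/\beta$ is not an even integer. We show that the number of samples needed to reach edit distance $o(m)$ is
$$n=m^{2k\gamma(1-\beta)+o(1)},\qquad k=2\Big\lceil\frac1{2\beta}\Big\rceil .$$

| Range of $\beta$ | Lower-bound exponent in [4] | Exact exponent |
|---|---|---|
| $(1/2,\,1)$ | $1-\beta$ | $4\gamma(1-\beta)$ |
| $(1/4,\,1/2)$ | $1-\beta$ | $8\gamma(1-\beta)$ |
| $(1/6,\,1/4)$ | $1-\beta$ | $12\gamma(1-\beta)$ |

For example, take $\Delta=3$ and $\tanh\theta=1/4$. As $\beta$ falls through $1/2$, the sample complexity jumps from about $m^4$ to about $m^8$. The counting bound gives about $m^{1/2}$ on both sides.

The intuition is as follows. A typical hidden node is at distance about $\log_{\Delta-1}(1/\rho)$ from its nearest observed nodes, so it contributes about $\rho^{j\gamma}$ to the joint cumulant of $j$ of them. The cumulants of order $j$, read to polynomial accuracy, hold $O(p^j\log m)$ bits, whereas the graph holds order $m\log m$ bits. Odd cumulants vanish. One must therefore go to order $k$, which costs $\rho^{-2k\gamma}$ samples.

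Our main result, the lower bound, rules out every other use of the data. We approximate the entire observed distribution by one that has a description of $o(m\log m)$ bits. The argument allows edge potentials of either sign and graphs of logarithmic girth, and it has a version with node potentials. For the matching upper bound, we prove that two typical regular graphs with nearly equal cumulants of order $k$ are nearly isomorphic.

### 1.2. Related work

The closest result is the lower bound of [4]. Anandkumar, Hassidim and Kelner [3] study recovery of sparse random graphs in edit distance from end-to-end delays between observed pairs, and show that it is impossible with fewer than about $\sqrt m$ observed nodes. Our first jump occurs at their barrier. Lower bounds for fully observed Ising models appear in [16, 17]. The algorithms of [9, 10] allow hidden nodes, but their guarantees require small Markov blankets in the observed distribution.

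The principle that the first informative moment governs sample complexity is known for orbit recovery and other weak-signal models [5, 6]. Those results concern a fixed model whose signal strength vanishes. Here the potentials are fixed, the dimension grows, and some cumulants of high order are much larger than others.

Our proofs use several existing ideas:

- Weitz's self-avoiding walk tree [19], with tree-graph bounds in the spirit of [2];
- stochastic localization [11, 12];
- iterated functional inequalities, as in higher-order concentration [1];
- the covering bound on mutual information of Yang and Barron [20];
- a closure argument for sparse random graphs modeled on Shelah and Spencer [18].

## 2. System model

### 2.1. Ising models with latent variables

Let $G$ be a graph on $W=\{1,\dots,m\}$ with maximum degree at most $\Delta\ge3$, and put $b=\Delta-1$. We write $d$ for graph distance and $B_s(x)$ for the ball of radius $s$ around a node $x$. The Ising model is
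$$P(\mathbf x)\propto\exp\Big(\sum_{(i,j)\in G}\theta_{ij}x_ix_j+\sum_i\phi_ix_i\Big),\qquad \mathbf x\in\{-1,1\}^W,\quad|\theta_{ij}|\le\theta_{\max}.$$
Each node belongs to the observed set $V$ with probability $\rho$, independently of the other nodes and of $G$. Put $p=\rho m$. An estimator receives $V$ and $n$ independent samples of $\mathbf X_V$, and returns a graph $\widehat G$ on $W$. As in [4], its error is the edit distance
$$\operatorname{dist}(\widehat G,G;V)=\min_\pi\|\mathbf A_{\widehat G}-\pi(\mathbf A_G)\|_1 .$$
Here $\mathbf A$ denotes the adjacency matrix and $\pi$ permutes the hidden nodes. Each wrong edge counts twice.

### 2.2. Regime of correlation decay

We assume throughout that
$$\lambda:=\tanh\theta_{\max}=b^{-\gamma},\qquad\gamma>1 .$$
This is the uniqueness regime $b\lambda<1$. It contains the regime $\Delta\lambda<1$ of [4]. The parameters $\Delta$ and $\lambda$ are fixed as $m\to\infty$, and constants may depend on them.

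## 3. Background on tree expansions

Put $t_i=\tanh\phi_i$, so that node $i$ has weight $1+t_ix_i$. We allow $t_i=\pm1$, which amounts to conditioning on $X_i$. Let $M_v(t)=\mathbb E X_v$. For $v\in A$, the joint cumulant $\kappa_G(A)$ of $(X_u)_{u\in A}$ is the mixed derivative of $M_v$ in $(\phi_u)_{u\in A\setminus v}$. At $t=0$ it is also the mixed derivative in $(t_u)_{u\in A\setminus v}$.

The *self-avoiding walk tree* at $v$ has a node for each self-avoiding walk from $v$, and a leaf for each one-step extension that closes a cycle. Its nodes and edges inherit their potentials from $G$. Weitz's theorem states that the cycle-closing leaves can be pinned to values depending only on $G$ and $v$, in such a way that the root has the same law as $X_v$ (see [19], and [13] for general binary pairwise models).

For $v\notin S$, a *diagram* $D$ for $(v,S)$ consists of one self-avoiding walk from $v$ to each $u\in S$. Its length $|D|$ is the number of edges that these walks span in the self-avoiding walk tree. Define
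$$\sigma_r(v,S)=\sum_D\lambda^{r|D|}.$$

**Lemma 1 (Diagram bounds).** *The following hold uniformly in $t\in[-1,1]^W$.*

(a) *If $G$ is a tree and $v,w_1,\dots,w_j$, not necessarily distinct, span $\ell$ edges, then $|\partial_{t_{w_1}}\cdots\partial_{t_{w_j}}M_v|\le C_j\lambda^\ell$.*

(b) *For every $G$, $\ |(\prod_{u\in S}\partial_{t_u})M_v|\le C_{|S|}\,\sigma_1(v,S)$.*

(c) *If $1/\gamma<r\le1$, then $\sigma_1^r\le\sigma_r$ and $\sum_{|S|=j}\sigma_r(v,S)\le C_{j,r}$.*

For a function $f$ of the spins, let $\nabla_if=\frac12(f|_{x_i=1}-f|_{x_i=-1})$ and $\nabla_S=\prod_{i\in S}\nabla_i$.

**Lemma 2 (Poincaré inequality).** *For every $f$, $\ \operatorname{Var}f\le C\sum_i\mathbb E(\nabla_if)^2$.*

Now let $T$ be a tree with all edge potentials $\theta_{\max}$ and zero node potentials. We use two standard facts. First, odd moments vanish, while
$$\mathbb E\prod_{u\in S}X_u=\lambda^{\text{least total distance of a perfect matching of }S}\qquad(|S|\text{ even}).\tag{1}$$
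The exponent also counts the edges that split $S$ into two odd parts. Second, if $y$ separates $u$ from a set $A'$, then $\mathbb E[X_u\mid X_y,\mathbf X_{A'}]=\lambda^{d(y,u)}X_y$. Hence
$$\kappa_T(A'\cup u)=\lambda^{d(y,u)}\kappa_T(A'\cup y).\tag{2}$$

**Lemma 3 (Cumulants on trees).** *If $|A|$ is even, then $|\kappa_T(A)|\ge\lambda^{\sum_{u\in A}d(x,u)}$ for every node $x$ of $T$.*

These lemmas are proved in Appendix A.

## 4. Method and guarantees for structure estimation

### 4.1. Conditions for recovery

**(A1)** *Random graph:* $G$ is uniform among the $\Delta$-regular graphs on $W$.

**(A2)** *Homogeneous potentials:* all edge potentials equal $\theta_{\max}$, and all node potentials vanish.

**(A3)** *Sampling rate:* $\rho=m^{\beta-1}$ for a fixed $\beta\in(0,1)$, and $k$ is an even integer with $k\beta>1$.

### 4.2. Overview of the estimator

Fix a small $\eta>0$, and put $L=\log_bm$ and $h=\lceil(1-\beta+\eta)L\rceil$. The estimator computes the empirical cumulants $\widehat\kappa(A)$ of all $k$-sets $A\subset V$. It returns any $\Delta$-regular graph $G'$ such that $(G',V)$ is *typical* and
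$$|\kappa_{G'}(A)-\widehat\kappa(A)|\le\lambda^{kh}/L\qquad\text{for all these }A.\tag{3}$$
If there is no such graph, the output is arbitrary. Typicality consists of four explicit conditions, listed in Appendix B.1, which the true graph satisfies with high probability.

### 4.3. Guarantees

**Theorem 1 (Sufficient condition).** *Assume (A1)–(A3), and let $\varepsilon>0$. If $\eta$ is small enough and*
$$n\ge m^{2k\gamma(1-\beta)+\varepsilon},$$
*then $\operatorname{dist}(\widehat G,G;V)=o(m)$ with probability tending to one.*

**Remarks.**

(1) *Girth and depth.* No trade-off between girth and depth is assumed. For small $\beta$, the distance from a typical hidden node to $V$ is close to the diameter of the graph.

(2) *Computation.* The estimator uses exhaustive search and knows the model parameters. Its purpose is to show that the lower bound of Section 5 has the right exponent.

*Proof.* The full proof is in Appendix B. It has three stages.

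1. For most nodes $x$, the observed nodes within distance $h$ of $x$ have almost the cumulants of a tree.
2. Any typical graph that matches these cumulants must also place these observed nodes on a tree around a single center.
3. The two trees have nearly the same metric. This identifies a counterpart of $x$, and the counterparts preserve adjacency. ∎

## 5. Necessary conditions for graph estimation

The lower bound holds under weaker assumptions.

**(B1)** *Rich family of graphs:* $G$ is uniform on a family $\mathcal G_m$ of $\Delta$-regular graphs on $W$ with $\log|\mathcal G_m|=(\Delta/2-o(1))\,m\log m$.

**(B2)** *Bounded potentials:* each graph in $\mathcal G_m$ is assigned arbitrary potentials with $|\theta_{ij}|\le\theta_{\max}$ and $|\phi_i|\le\phi_{\max}$, for a fixed $\phi_{\max}$.

**(B3)** *Sampling rate:* $\rho\to0$ and $p\ge1$. For a fixed integer $k\ge2$, one of the following holds:

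- (i) $p^{k-1}=o(m)$;
- (ii) $p^{k-2}=o(m)$, $k$ is even, and all node potentials vanish.

The family of all $\Delta$-regular graphs satisfies (B1) [8]. So does the subfamily with girth at least $\frac13\log_bm$, which is a fraction $\exp(-O(m^{1/3}))$ of it [14].

**Theorem 2 (Necessary condition).** *Assume (B1)–(B3), and fix $\gamma'<\gamma$ and $\varepsilon>0$. If*
$$n\le\rho^{-2k\gamma'}\log m,$$
*then every estimator satisfies*
$$\mathbb P\big[\operatorname{dist}(\widehat G,G;V)\le(\Delta-2-\varepsilon)m\big]\to0 .$$

**Corollary (Exact exponent).** *Assume (A1) and (A2). Let $\rho=m^{\beta-1}$, where $0<\beta<1$ and $1/\beta$ is not an even integer. The sample complexity of reaching edit distance $o(m)$ is $m^{2k\gamma(1-\beta)+o(1)}$, with $k=2\lceil1/(2\beta)\rceil$.*

Indeed, this $k$ satisfies $(k-2)\beta<1<k\beta$, so both theorems apply.

**Remarks.**

(1) *All or nothing.* Random regular graphs are Hamiltonian with high probability [15]. Under (A1), returning a fixed $m$-cycle therefore achieves edit distance $(\Delta-2+o(1))m$. Below the critical exponent, the samples improve on this by only $o(m)$.

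(2) *Comparison with the guarantees of [4].* Taking $k=2$ and $\gamma'=1$ shows that $\rho^{-4}\log m$ samples never suffice. This includes graphs of girth at least $\frac13\log_bm$ with $\rho$ a small negative power of $m$, where the girth-versus-depth condition of [4] holds. Hence no method attains the rate $\rho^{-2}(\log p)^3$ stated in [4, Section 4.4.1]. That rate is presented there as a simplification of a bound in which $1/\rho$ has exponent $4\log\Delta/\log(\Delta-1)$. The unsimplified exponent agrees with our $4\gamma$ at $\lambda=1/\Delta$.

(3) *Very few observed nodes.* If $p=m^{o(1)}$, then (B3) holds for every $k$, and no polynomial number of samples suffices.

*Proof of Theorem 2.* We may assume $\gamma'>1$ and $\varepsilon<1$. Fix $r\in(1/\gamma,1/\gamma')$ and an integer $J\ge2k\gamma'$, and put $\tau=\rho^{k\gamma'}$. Then
$$n\le\tau^{-2}\log m,\qquad\rho^k\tau^{-r}\to0,\qquad\rho^{J+1}=o(\tau^2).\tag{4}$$

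*Step 1: polynomial approximation.* Fix $G$ and $V$. For $v\in V$, let $V_v=\{u\in V:u<v\}$ and $f_v=\mathbb E[X_v\mid\mathbf X_{V_v}]$. The function $f_v$ is $M_v(t)$ with $t_u=x_u$ for $u\in V_v$. Thus $\nabla_Sf_v$ is an average over $[-1,1]^S$ of a mixed derivative of $M_v$, and Lemma 1(b) gives
$$|\nabla_Sf_v|\le C_{|S|}\,\sigma_1(v,S).\tag{5}$$

Call $S\subset V_v$ *heavy* if $k-1\le|S|<J$ and $\sigma_1(v,S)>\tau$. Let $\mathcal D_v$ consist of all subsets of heavy sets, together with all subsets of $V_v$ of size at most $k-2$. Choose $q_v=\sum_{S\in\mathcal D_v}a_S\prod_{u\in S}x_u$ so that
$$\mathbb E\nabla_S(f_v-q_v)=0\qquad\text{for all }S\in\mathcal D_v .$$
This system is triangular with unit diagonal. Solving it from the largest sets downward gives $|a_S|\le(1+m^J)^J$.

Write $g=f_v-q_v$. For $S\in\mathcal D_v$, Lemma 2 gives
$$\mathbb E(\nabla_Sg)^2\le C\sum_{u\in V_v\setminus S}\mathbb E(\nabla_{S\cup u}\,g)^2 .$$
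Start from $S=\varnothing$ and repeat until every set has left $\mathcal D_v$. This takes at most $J$ rounds, and each set arises at most $J!$ times. Since $\mathcal D_v$ is closed under subsets, $\nabla_Sq_v=0$ for $S\notin\mathcal D_v$. By (5),
$$\mathbb E(f_v-q_v)^2\le C\sum_{S\subset V_v,\ S\notin\mathcal D_v,\ |S|\le J}\sigma_1(v,S)^2.\tag{6}$$

In case (B3)(ii), $f_v$ is odd and $P$ is invariant under a global sign change. We then replace $q_v$ by its odd part, which does not increase the error.

*Step 2: error and size.* Now average over $G$ and $V$ as well. In (6), a set with $|S|<J$ has $|S|\ge k-1$ and $\sigma_1^2\le\tau^{2-r}\sigma_r$. A set with $|S|=J$ has $\sigma_1^2\le C\sigma_r$. The set $S\cup v$ is observed with probability $\rho^{|S|+1}$. Lemma 1(c) and (4) give
$$\mathbb E\sum_{v\in V}(f_v-q_v)^2\le Cm\,(\rho^k\tau^{2-r}+\rho^{J+1})=o(m\tau^2).\tag{7}$$

In the same way, the expected number of heavy pairs $(v,S)$ is at most $Cm\rho^k\tau^{-r}=o(m)$. Each accounts for at most $2^J$ coefficients. The other coefficients number $O(|V|^{k-1})$ in case (i). In case (ii) they belong to odd sets of size at most $k-3$, so they number $O(|V|^{k-2})$. Since $\mathbb E|V|^j=O(p^j)$, the expected total number of coefficients is $o(m)$.

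*Step 3: mutual information.* Round the coefficients to multiples of $m^{-C}$ for a large constant $C$. As $\tau\ge m^{-k\gamma'}$, this preserves (7). We have $|f_v|\le\mu:=\tanh(\Delta\theta_{\max}+\phi_{\max})$, so clipping the rounded polynomial to $[-\mu,\mu]$ also preserves (7). Call the result $\bar q_v$, and define the distribution
$$Q(\mathbf x_V)=\prod_{v\in V}\frac{1+x_v\,\bar q_v(\mathbf x_{V_v})}2 .$$

Each coefficient and its index take $O(\log m)$ bits, so $H(Q\mid V)=o(m\log m)$. The chain rule and the bound of Kullback–Leibler divergence by $\chi^2$ divergence give
$$\mathbb E\,\mathrm{KL}(P_{\mathbf X_V}\|Q)\le(1-\mu^2)^{-1}\,\mathbb E\sum_v(f_v-\bar q_v)^2=o(m\tau^2).$$
Let $\mathbf X^n$ denote the samples. Since $V$ is independent of $G$,
$$\begin{aligned}I(G;V,\mathbf X^n)&\le H(Q\mid V)+I(G;\mathbf X^n\mid Q,V)\\&\le H(Q\mid V)+n\,\mathbb E\,\mathrm{KL}(P_{\mathbf X_V}\|Q)=o(m\log m).\end{aligned}$$

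*Step 4: counting.* Put $s=(\Delta-2-\varepsilon)m/2$. An output $\widehat G$ within edit distance $2s$ of a $\Delta$-regular graph has at most $\Delta m$ edges. Every graph within this distance is obtained from $\widehat G$ by deleting edges, adding at most $s$ edges, and permuting nodes. The number of such graphs is at most
$$2^{\Delta m}(em^2/s)^s\,m!\le m^{(\Delta-\varepsilon)m/2}e^{O(m)}.$$
By (B1) and Fano's inequality for approximate recovery (see [17]), the probability of success is at most
$$\frac{I(G;V,\mathbf X^n)+\log2}{(\varepsilon/2-o(1))\,m\log m}\to0.\qquad∎$$

## 6. Conclusion

Under uniform sampling and zero node potentials, the exponent $1-\beta$ in the necessary condition of [4] can be raised to $2k\gamma(1-\beta)$. Away from the jump points it cannot be raised further. We have not determined the behavior at the jump points themselves, or whether the bound under (B3)(i) is sharp for models with node potentials.

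## Appendix A. Proofs for Section 3

*Proof of Lemma 1.* (a) By continuity, assume all $|t_i|<1$. Keep $v$, the $w_i$ and the branch points of the subtree they span, and sum out every other spin.

Each path between consecutive kept nodes becomes a positive $2\times2$ matrix, proportional to $e^{ax+a'x'}(1+\mu xx')$ in its two end spins $x,x'$. Flipping an end spin changes an entry by a factor of at most $e^{2\theta_{\max}}$, so $|a|,|a'|\le\theta_{\max}$. Subtrees hanging from a kept node likewise add a bounded node potential.

The number $|\mu|$ is the Birkhoff contraction coefficient of the matrix. This coefficient is submultiplicative and invariant under positive diagonal scaling [7]. Hence $|\mu|\le\lambda^{\ell'}$ for a path of length $\ell'$.

Now $M_v$ is one of finitely many smooth functions of the kept $t_i$, the added potentials and the numbers $\mu$. These variables range over a compact set on which the partition function is bounded away from zero. The derivative in (a) vanishes whenever any $\mu$ is zero, since some $w_i$ is then disconnected from $v$. Applying the fundamental theorem of calculus in each $\mu$ bounds it by $C_j\prod|\mu|\le C_j\lambda^\ell$.

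(b) Apply Weitz's theorem and the chain rule. There is one term for each diagram, and (a) bounds it.

(c) The first claim is subadditivity of $z\mapsto z^r$. To specify a diagram of length $\ell$, add its walks one at a time. Each is determined by its point of departure from the earlier walks, its new length $\ell_i$, and at most $2b^{\ell_i}$ choices of steps. Over all $S$ of size $j$, there are at most $(2(\ell+1)^2)^jb^\ell$ such diagrams. The sum converges because $b\lambda^r<1$. ∎

*Proof of Lemma 2.* This is the localization argument of [11, 12]. Let $K$ be the matrix of edge potentials plus $\Delta\theta_{\max}I$. Then $0\preceq K\preceq2\Delta\theta_{\max}I$ and $P(\mathbf x)\propto\exp(\frac12\mathbf x^\top K\mathbf x+\phi^\top\mathbf x)$.

Let $P_s$ be the law of $\mathbf X$ given the process $Y_s=sK^{1/2}\mathbf X+Z_s$ up to time $s\le1$, where $Z$ is an independent Brownian motion. It is an Ising model with edge potentials $(1-s)\theta_{ij}$. By Lemma 1(b,c) with $|S|=1$, its covariance matrix has absolute row sums at most a constant $\chi$. The filtering equation and Cauchy–Schwarz give
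$$\frac d{ds}\mathbb E\operatorname{Var}_{P_s}f=-\mathbb E\|K^{1/2}\operatorname{Cov}_{P_s}(\mathbf X,f)\|^2\ge-\|K\|\chi\,\mathbb E\operatorname{Var}_{P_s}f .$$
Thus $\operatorname{Var}f\le e^{\|K\|\chi}\,\mathbb E\operatorname{Var}_{P_1}f$. The measure $P_1$ is a product measure and $\mathbb EP_1=P$, so the Efron–Stein inequality completes the proof. ∎

*Proof of Lemma 3.* Give each edge its own parameter $\lambda_e$, and root $T$ at some $v\in A$. Then $M_v$ is computed from the $t_u$ by multiplications by the $\lambda_e$ and by the operation $(a,a')\mapsto(a+a')/(1+aa')$.

Substitute $t_u=\mathrm i\tilde t_u$ and factor $\mathrm i$ out of every intermediate value. The operation becomes $(a+a')/(1-aa')$, whose power series has nonnegative coefficients. Hence $|\kappa_T(A)|$ is a polynomial in the $\lambda_e$ with nonnegative coefficients. Its value when all $\lambda_e=1$ is $\tan^{(|A|-1)}(0)\ge1$.

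A moment contains the factor $\lambda_e$ at most once, and only if $e$ splits its index set. By the moment–cumulant formula, the degree of $\kappa_T(A)$ in $\lambda_e$ is at most the number of $u\in A$ whose path to $x$ uses $e$. The total degree is therefore at most $\sum_ud(x,u)$. ∎

## Appendix B. Proof of Theorem 1

Put $\alpha=1-\beta$, $c=\min(\beta,k\beta-1)>0$ and $r=(1+\eta)/\gamma$. Note that
$$1\ge\alpha+c,\qquad k\ge1+k\alpha+c .$$
Throughout, $\eta\le\xi\le\xi_0$, where $\xi_0$ is a sufficiently small constant depending only on $\Delta,\lambda,\beta,k$. Constants in $O(\cdot)$ do not depend on $\eta$ or $\xi$, and $m$ is large in terms of all parameters.

Let $N(x)=V\cap B_h(x)$. Let $\omega$ be the size of a ball of radius $h$ in the $\Delta$-regular tree, and put $\nu=\rho\omega=\Theta(m^\eta)$. For a $k$-set $A$, diagrams and $\sigma_r(A)$ refer to $(\min A,\,A\setminus\min A)$.

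### B.1. Typical graphs

For a subgraph $F$, not necessarily induced, with $|F|$ nodes and $e(F)$ edges, define
$$\psi(F)=(1-\eta)\big(|F|-e(F)\big)+\frac{e(F)}L,\qquad\Phi(F)=\psi(F)-(\alpha-\eta)|V\cap F| .$$
For a forest, $|F|-e(F)$ is the number of components. Inclusion–exclusion gives
$$\Phi(F\cup F')\le\Phi(F)+\psi(F')-\psi(F\cap F').\tag{8}$$

Call $F$ *small* if $e(F)\le L^8$. A node $x$ is *$\xi$-generic* if $\Phi(F)>1-\xi$ for every small connected $F\ni x$. It is *full* if $|B_h(x)|\ge(1-1/L)\omega$. The pair $(G,V)$ is *typical* if the following hold.

- **(T1)** Every small connected $F$ has $\Phi(F)>-1$. For each integer $3\le j\le1/\eta$, all but $m^{1-(j-2)\eta}$ nodes are $j\eta$-generic.
- **(T2)** $\sum_{A\subset V,\,|A|=k}\sigma_r(A)\le m^{1+\eta}\rho^k$.
- **(T3)** If $S$ is a ball, or $S=B_{h-1}(x)\cup B_{h-1}(y)$ for adjacent $x,y$, then $\big||V\cap S|-\rho|S|\big|\le(\nu+\rho|S|)/L$.
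- **(T4)** All but $m/L$ nodes are full.

**Lemma 4 (Typicality).** *Under (A1) and (A3), $(G,V)$ is typical with probability tending to one.*

*Proof.* We use the pairing model. It is simple with probability bounded away from zero, and is then uniform [8].

For (T1), fix $x$ and consider small connected graphs $F\ni x$ with $\Phi(F)\le a$. Deleting hidden leaves other than $x$ lowers $\Phi$, so assume there are none. Suppose $F$ has $e$ edges, $j$ observed nodes and cycle rank $q=e-|F|+1$.

A spanning tree of $F$ is built from $x$ by attaching at most $j+2q$ paths. There are thus $L^{O(j+q)}$ possible shapes, including the positions of the observed nodes. The expected number of copies of one shape with $e\ge1$ is at most
$$m^{|F|-1}\Delta^{|F|}b^{2e-|F|}(\Delta m-2e)^{-e}\rho^j\le2m^{-q}b^e\rho^j=2m^{\Phi(F)-1+\eta-\eta(j+q)} .$$
The last bound also holds for $F=\{x\}$. Summing over $j$ and $q$, such an $F$ exists with probability $O(m^{a-1+\eta})$. Markov's inequality gives (T1).

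Condition (T2) follows from Lemma 1(c) and Markov's inequality. For (T3), Bernstein's inequality bounds the failure probability of each of the polynomially many sets by $2e^{-\nu/(4L^2)}$.

For (T4), expose $B_h(x)$ breadth first, using at most $\omega$ pairings. A position in the tree ball is lost only if one of the at most $h$ half-edges leading to it is used in a pairing between two nodes already discovered. This has probability $O(h\omega/m)=m^{-\beta+\eta+o(1)}$. Two applications of Markov's inequality give (T4). ∎

### B.2. Local tree structure

Let $x$ be $\xi$-generic, and fix a breadth-first tree $T_x$ rooted at $x$. An observed node $u$ is *near* $x$ if $d(x,u)\le(\alpha+\xi)L$. Let $\Pi_u$ be its path from $x$ in $T_x$.

Let $u,v$ be distinct and near $x$. Genericity applied to $\Pi_u$ shows that $d(x,u)>(\alpha-\xi)L$. In particular, $x$ is hidden. Genericity applied to $\Pi_u\cup\Pi_v$ shows that these paths share fewer than $4\xi L$ edges.

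Call the part of $\Pi_u$ from depth $\lceil4\xi L\rceil$ onward the *leg* of $u$. It has at least $(\alpha-6\xi)L$ edges and meets no other $\Pi_v$.

**Lemma 5 (Tree approximation).** *Let $A$ be a $k$-set of observed nodes near a $\xi$-generic node $x$. Let $T_A$ be the subtree of $T_x$ spanned by $A$, and put $T^+=\bigcup_{u\in A}\Pi_u$ and $\ell=(k\alpha+c/2)L$.*

(a) *Every connected subgraph $F\supset A$ with $e(F)\le\ell$ contains $T_A$, and $F\cup T^+$ is a tree.*

(b) *If $\sigma_r(A)\le m^\xi\rho^k$, then $\kappa_G(A)=(1+O(1/L))\,\kappa_{T_x}(A)$.*

*Proof.* By the preceding discussion, $d(x,T_A)\le4\xi L$ and $e(T_A)=(k\alpha+O(\xi))L$. Also $\Phi(T^+)\le1+O(\xi)$.

(a) Genericity and (8), applied to $T^+\cup F$, give
$$\psi(F\cap T^+)\le1+k\alpha+c/2+O(\xi).$$
Suppose $A$ is not connected in $F\cap T^+$, and that exactly $i$ legs are not contained in $F$. If $i=k$, this forest has at least $k$ components. Otherwise it has at least $\max(2,i+1)$ components and contains $k-i$ legs. In either case $\psi(F\cap T^+)\ge1+k\alpha+c-O(\xi)$, a contradiction.

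Thus $T_A\subset F$, and $e(F\cup T^+)\le\ell+4\xi L$. If $F\cup T^+$ contained a cycle, we would have $\Phi(F\cup T^+)\le c/2+O(\xi)$, contrary to genericity.

(b) Expand $\kappa_G(A)$ over diagrams, as in Lemma 1(b). The diagrams longer than $\ell$ contribute at most
$$C\lambda^{(1-r)\ell}\sigma_r(A)\le m^{-k\gamma\alpha-(\gamma-1)c/2+O(\xi)}.$$
By (a), the only other diagram consists of the paths of $T_A$. It spans a copy of $T_A$ in the self-avoiding walk tree. No pinned leaf lies within distance $R=cL/4$ of this copy, since that would give a connected subgraph containing $A$ with a cycle and at most $\ell$ edges.

Now sum out the rest of the self-avoiding walk tree. Since $|\operatorname{atanh}(\lambda\tanh z)|\le\min(\lambda|z|,\theta_{\max})$, this puts node potentials of size $O((b\lambda)^R)$ on the copy. The diagram's contribution is the cumulant of $A$ in $T_A$ under these potentials. By Lemma 1(a), the derivative of this cumulant in any node potential is $O(\lambda^{e(T_A)})$. The contribution therefore differs from $\kappa_{T_A}(A)=\kappa_{T_x}(A)$ by
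$$O\big(L(b\lambda)^R\lambda^{e(T_A)}\big)\le m^{-k\gamma\alpha-(\gamma-1)c/4+O(\xi)}.$$
Lemma 3 gives $|\kappa_{T_x}(A)|\ge m^{-k\gamma(\alpha+\xi)}$. Both errors are smaller than this by a power of $m$ when $\xi_0$ is small. ∎

Call a node *good* if it is full and $3\eta$-generic. In a typical graph, all but $o(m)$ nodes are good.

**Lemma 6 (Overlaps).** *Let $(G,V)$ be typical. Each $k$-set lies in $N(x)$ for at most $m^{13\eta}$ good nodes $x$. If $x$ is good, then $|N(x)|=(1+o(1))\nu$, and for $y\ne x$,*
$$|N(x)\cap N(y)|\ \begin{cases}=(2/\Delta+o(1))\,\nu&\text{if }y\text{ is adjacent to }x,\\ \le(1/b+o(1))\,\nu&\text{otherwise.}\end{cases}$$

*Proof.* Take $\xi=3\eta$. By Lemma 5(a), $T_A$ is the same for all good $x$ with $A\subset N(x)$. Each such $x$ lies within $12\eta L$ of $T_A$, which proves the first claim. The size of $N(x)$ follows from (T3).

If $|N(x)\cap N(y)|<k$, the upper bounds on the overlap are trivial. Otherwise, take a $k$-set $A$ in the intersection, and let $F$ be a union of geodesics from $y$ to $A$. By Lemma 5(a), $F\cup T^+$ is a tree. In this tree, two members of $A$ are at distance at least $2(\alpha-18\eta)L$, and both are within $h$ of $x$ and of $y$. Hence $d(x,y)=O(\eta L)$.

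Fix a geodesic $\Pi$ from $x$ to $y$. Given any $u\in N(x)\cap N(y)$, choose $A\ni u$ as above and apply Lemma 5(a) to $F\cup\Pi$. Then $\Pi$ and the geodesics from $x$ and $y$ to $u$ lie in one tree. There are two cases.

If $x,y$ are not adjacent, then $u\in B_{h-1}(z)$, where $z$ is the second node of $\Pi$. This ball has at most $(1/b+o(1))\omega$ nodes.

If $x,y$ are adjacent, then $u\in B_{h-1}(x)\cup B_{h-1}(y)$. This union is always contained in $B_h(x)\cap B_h(y)$. In the regular tree it has $(2/\Delta+o(1))\omega$ nodes, and since $x$ is full, at most $\omega/L$ of them are lost in $G$.

Condition (T3) completes the proof in both cases. ∎

### B.3. Locating a common center

We use the following bound twice. Let $S$ be a forest containing a $k$-set $A$, and let $\ell_u\le1-\eta$ for $u\in A$. Call $u\in A$ *linked* if its component contains another member of $A$. Suppose the linked nodes $u$ can be assigned disjoint sets of at least $\ell_uL$ edges of $S$. Then
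$$\psi(S)\ge\min\Big\{k(1-\eta),\ 1-\eta+\sum_{u\in A}\ell_u\Big\}.\tag{9}$$
Indeed, each unlinked node has its own component, and the linked nodes, if any, supply at least one more. In both applications the second term is the smaller one, because $k\ge1+k\alpha+c$.

**Lemma 7 (Common center).** *Let $(G,V)$ be typical, and let $N\subset V$ with $|N|\ge L^6$. Suppose each $k$-set $A\subset N$ lies in a tree $\Gamma_A\subset G$ with at most $(k\alpha+\xi)L$ edges.*

(a) *Some node is within $(\alpha+3\xi)L$ of at least $L^2$ members of $N$.*

(b) *If a $\xi$-generic node $z$ is within $(\alpha+\xi)L$ of at least $L^2$ members of $N$, then it is within $(\alpha+8k\xi)L$ of all of them.*

*Proof.* Note that $\psi(\Gamma_A)\le1-\eta+k\alpha+\xi$.

(a) Choose $N_0\subset N$ of size $K=\lceil L^6\rceil$, and start from the edgeless graph $F=N_0$. While some $k$-set $A\subset N_0$ has $\psi(F\cap\Gamma_A)\ge\psi(\Gamma_A)+\xi$, add $\Gamma_A$ to $F$.

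Initially $\Phi(F)\le K$, and by (8) each step lowers it by at least $\xi$. During the first $\lceil2K/\xi\rceil$ steps, $F$ is small and has at most $K$ components, so (T1) gives $\Phi(F)>-K$. The process therefore stops within that many steps. At the end, $|F|=O(KL/\xi)$ and
$$\psi(F\cap\Gamma_A)<1-\eta+k\alpha+2\xi\qquad\text{for all }k\text{-sets }A\subset N_0.\tag{10}$$

Let $s=\lceil(\alpha+2\xi)L\rceil$. Suppose the members of some such $A$ were pairwise more than $2s$ apart in $F$. The linked ones would then start disjoint paths of length $s$ in $F\cap\Gamma_A$, and (9) with $\ell_u=\alpha+2\xi$ would contradict (10).

So every $k$-subset of $N_0$ contains a pair at distance at most $2s$ in $F$. There are therefore at least $\binom K2/\binom k2$ such pairs, and each has a node of $F$ within $s$ of both its members. Some node of $F$ serves $\Omega(\xi K/L)$ pairs, and hence is within $s$ of at least $L^2$ members of $N_0$.

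(b) Suppose that $v\in N$ has $d(z,v)>(\alpha+8k\xi)L$. Start from the edgeless graph $F=\{z,v\}$, for which $\Phi(F)\le2$. Perform $\lceil1/\xi\rceil$ rounds of the following two steps.

First, choose a set $A'$ of $k-1$ members of $N$ near $z$ whose legs avoid $F$. This is possible because there are at least $L^2$ disjoint legs and $|F|=O(L/\xi)$. Add their paths $\Pi_u$ to $F$. Each path meets $F$ and brings a new observed node, so it raises $\Phi$ by at most $\xi+\eta\le2\xi$.

Second, add $\Gamma_A$, where $A=A'\cup v$. Just before this step, the legs of $A'$ are pendant paths of $F$. Consider the forest $F\cap\Gamma_A$ at that moment. If $u\in A'$ is linked, this forest contains its whole leg. If $v$ is linked, it contains a path from $v$ to the top of one of these legs, using no edge of any of them. That path has length at least $d(z,v)-5\xi L$.

Apply (9) with $\ell_u=\alpha-6\xi$ for $u\in A'$ and $\ell_v=\alpha+(8k-5)\xi$. This gives $\psi(F\cap\Gamma_A)\ge\psi(\Gamma_A)+2k\xi$. By (8), the second step lowers $\Phi$ by at least $2k\xi$.

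Each round thus lowers $\Phi$ by at least $2\xi$. The final graph is small and connected, contains $z$, and has $\Phi\le0$. This contradicts genericity. ∎

### B.4. Comparing two trees

**Lemma 8 (Cumulants determine most distances).** *Let $T,T'$ be trees with maximum degree at most $\Delta$, diameter at most $2L$ and potentials as in (A2). Let $N$ be a set of at least $L^6$ nodes that are leaves of both. Suppose that $\kappa_{T'}(A)=(1+O(1/L))\,\kappa_T(A)$ for all $k$-sets $A\subset N$. Then $d_T=d_{T'}$ on all but $O(|N|^2/L^4)$ pairs from $N$.*

*Proof.* Put $g=d_T-d_{T'}$, and fix distinct $u,v\in N$. Deleting the nodes of the $u$–$v$ path leaves $O(L)$ components in each tree. Classify the other members of $N$ by their pair of components. There are $O(L^2)$ classes, so all but $O(L^2)$ members $w$ belong to a $(k-1)$-set $A'$ within a single class.

For such $w$, Lemma 3 and (2) give
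$$\frac{\kappa_T(A'\cup u)}{\kappa_T(A'\cup v)}=\lambda^{d_T(w,u)-d_T(w,v)},$$
and likewise for $T'$. The exponents are integers, so they agree. That is, $g(w,u)=g(w,v)$.

For independent uniform $u,v,w,w'\in N$, it follows that $g(u,v)=g(u,w)=g(w,w')$ with probability $1-O(L^{-4})$. Thus $g$ equals a constant $g_0$ on all but an $O(L^{-4})$ fraction of pairs. Choose a $k$-set $A$ on all of whose pairs $g=g_0$. By (1) and the moment–cumulant formula, $\kappa_T(A)=\lambda^{kg_0/2}\kappa_{T'}(A)$. Hence $g_0=0$. ∎

### B.5. Completing the proof

Choose $\eta<\varepsilon/(2k\gamma)$, small enough that every value of $\xi$ used below is at most $\xi_0$. By Hoeffding's inequality, with high probability all empirical moments of order at most $k$ have error $O(\sqrt{\log m/n})$. The same then holds for the cumulants. This error is $o(\lambda^{kh}/L)$, so with high probability the true graph satisfies (3) and, by Lemma 4, is typical.

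It remains to prove a deterministic statement: if $(G,V)$ and $(G',V)$ are typical and
$$|\kappa_G(A)-\kappa_{G'}(A)|\le2\lambda^{kh}/L\qquad\text{for all }k\text{-sets }A\subset V,$$
then $\operatorname{dist}(G',G;V)=o(m)$. Primed quantities refer to $G'$.

*Step 1: trees in $G$.* By (T2), at most $2m^{1-14\eta}$ sets $A$ have $\max(\sigma_r(A),\sigma'_r(A))>m^{15\eta}\rho^k$. Let $U$ be the set of good nodes $x$ of $G$ for which $N(x)$ contains no such set. By Lemma 6, $|U|=m-o(m)$. For $x\in U$ and a $k$-set $A\subset N(x)$, Lemma 3 and Lemma 5(b) with $\xi=15\eta$ give
$$\kappa_{G'}(A)=(1+O(1/L))\,\kappa_{T_x}(A),\qquad|\kappa_{G'}(A)|\ge\lambda^{kh}/2.\tag{11}$$

*Step 2: centers in $G'$.* Let $\ell'$ be the least length of a diagram for such an $A$ in $G'$. By (11) and Lemma 1(b),
$$\lambda^{kh}/2\le C\lambda^{(1-r)\ell'}m^{15\eta}\rho^k .$$
Taking logarithms gives $(\gamma-1-\eta)\ell'/L\le(\gamma-1)k\alpha+O(\eta)$. Hence $A$ lies in a tree of $G'$ with at most $(k\alpha+C_1\eta)L$ edges, where the integer $C_1\ge1$ does not depend on $\eta$.

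Lemma 7(a) gives a node $z(x)$ of $G'$ within $(\alpha+3C_1\eta)L$ of at least $L^2$ members of $N(x)$. By (T3), a ball of this radius has $O(m^{3C_1\eta})$ observed nodes. By Lemma 6, any one node therefore equals $z(x)$ for $O(m^{(3kC_1+13)\eta})$ choices of $x$.

Put $C_2=3kC_1+16$. By (T1), after discarding $O(m^{1-\eta})$ nodes from $U$, we may assume that every $z(x)$ is $C_2\eta$-generic in $G'$. Lemma 7(b) then places all of $N(x)$ within $(\alpha+8kC_2\eta)L$ of $z(x)$.

*Step 3: the counterpart of $x$.* Let $T$ be the union of the breadth-first paths from $x$ to $N(x)$ in $G$. Let $T'$ be the corresponding union from $z(x)$ in $G'$. By the disjointness of legs, the members of $N(x)$ are leaves of both trees. By (11) and Lemma 5(b) in $G'$ with $\xi=8kC_2\eta$, Lemma 8 applies to $T$ and $T'$.

By (T3), each branch of $T$ at $x$ holds at most $(1/b+o(1))\nu$ members of $N(x)$. So a constant fraction of pairs lie in different branches. We can therefore choose such a pair $u,v$ with $d_T(u,v)=d_{T'}(u,v)$, for which the distances from $u$ and $v$ to all but $o(\nu)$ members of $N(x)$ also agree in the two trees.

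Let $\pi(x)$ be the node of the $u$–$v$ path in $T'$ at distance $d_T(u,x)$ from $u$. For a node $y$ on the $u$–$v$ path of any tree,
$$d(y,w)=\max\{d(u,w)-d(u,y),\ d(v,w)-d(v,y)\}.$$
Thus $d_{T'}(\pi(x),w)=d_T(x,w)\le h$ for all but $o(\nu)$ nodes $w\in N(x)$. Since $|N'(\pi(x))|\le(1+o(1))\nu$ by (T3),
$$|N(x)\,\triangle\,N'(\pi(x))|=o(\nu)\qquad\text{uniformly in }x\in U.\tag{12}$$

*Step 4: adjacency.* We have $1/b<2/\Delta<1$. By (12) and Lemma 6, $\pi$ is injective. Discard the $o(m)$ nodes of $U$ whose images are not good in $G'$. Applying Lemma 6 in both graphs, together with (12), shows that $x,y\in U$ are adjacent in $G$ exactly when $\pi(x),\pi(y)$ are adjacent in $G'$.

Good nodes are hidden, so $\pi$ extends to a permutation of the hidden nodes. Under it, the two graphs differ only in edges that meet one of the $o(m)$ nodes outside $U$. Therefore $\operatorname{dist}(G',G;V)=o(m)$. ∎
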